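# The Online Knuth-Yao Speedup Can Be Made Output-Sensitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Golin, Larmore, and Zhang derived the Knuth-Yao speedup from total monotonicity. They deduced that the dynamic programming table for $n$ keys can be extended by a new leftmost or rightmost key in $O(n)$ time.

This article shows that, if the table is stored implicitly, the cost of a step is governed by the number $\delta<n$ of adjacent quadrangle inequalities that are strict in the new row or column. Given constant-time access to the weights and an upper bound $N$ on the number of keys, a step takes $O((1+\delta)\log^3N)$ worst-case time. A variant takes $O(\min\{n,(1+\delta)N^\gamma\})$ time for any fixed $\gamma>0$, and so is never asymptotically slower than the earlier algorithm. For example, if all frequencies are integers bounded by a constant, an exactly optimal binary search tree can be maintained implicitly in $O(\log^4N)$ time per step. For arbitrary nonnegative Knuth-Yao weights, the same procedure maintains a $(1+\varepsilon)$-approximate solution in $O(\varepsilon^{-1}\log^5N)$ time per step.

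When the weights are accessible only through an oracle, we prove that linear time per step is unavoidable in the worst case. In that model the dependence on $\delta$, and on $1/\varepsilon$ for weights of unrestricted range, is optimal up to polylogarithmic factors.

**Key Words and Phrases:** Dynamic programming, quadrangle inequality, Monge core, binary search tree, online computation

## 1. Introduction

**1.1. History.** In the optimal binary search tree problem we are given $n$ ordered keys, a frequency $p_l\ge0$ for each key, and a frequency $q_l\ge0$ for each of the $n+1$ gaps around them. We seek the search tree that minimizes the weighted number of comparisons. Put

$$w(i,j)=\sum_{l=i+1}^{j}p_l+\sum_{l=i}^{j}q_l. \tag{1}$$

The least cost $B(i,j)$ of a tree on keys $i+1,\dots,j$ then satisfies

$$B(i,i)=0,\qquad B(i,j)=w(i,j)+\min_{i<t\le j}\bigl(B(i,t-1)+B(t,j)\bigr)\quad(i<j). \tag{2}$$

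Knuth [1971] solved (2) in $O(n^2)$ time. Yao [1980] obtained the same bound for every $w$ that is monotone and satisfies the quadrangle inequality. We refer to this as the Knuth-Yao (KY) problem.

Aggarwal and Park [1988] connected the KY problem to searching in monotone arrays. Bein et al. [2009] showed that each row and each column of $B$ consists of the row minima of a totally monotone matrix. Using the algorithm of Larmore and Schieber [1991], they could then add a key at either end in $O(n)$ worst-case time. To our knowledge this is still the best published bound per step.

Faster static algorithms are known in special cases of (1). Larmore [1987] finds an optimal tree in $O(n^{1.6})$ time when every item has probability $\Omega(1/n)$. For general probabilities he finds, in the same time, a tree with additive error $o(1)$. See also Karpinski et al. [1996].

A separate line of work, motivated by string alignment, studies Monge matrices in which most adjacent quadrangle inequalities are equalities. The positions of the strict ones form the *core*. Tiskin [2015], Russo [2012], and Gawrychowski et al. [2024] compute min-plus products of such matrices in time nearly linear in the dimension plus the core size. Gorbachev and Kociumaka [2025] exploit the fact that small integer weights force small cores, and Gorbachev [2026] approximates a given Monge matrix by one with a small core. These algorithms receive their matrices in advance. In (2), the unknown table is both factors and also the product, and an online step cannot afford to read the core built so far.

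The contribution of this article is an online algorithm that pays only for the *new* part of the core. It starts from a provisional column with empty core and corrects it, one core position at a time. Every provisional table satisfies the quadrangle inequality, and this lets the next correction be found by binary search. Making each correction slightly too large turns the same algorithm into an approximation scheme.

Several ingredients are borrowed. The matrices we search are those of Bein et al. [2009]. Trees of switching points, and the use of binary search to locate core elements, are due to Russo [2012]. Chen [2026, Lemma 3.3] maintains such a tree under range additions in $O(\log^3 n)$ time, and Section 3 uses the same mechanism. Rounding monotone rows to step functions is a standard device in approximate dynamic programming; see, e.g., Henzinger et al. [2023].

**1.2. Definitions.** A *table* is a real array $X(i,j)$ indexed by the integers $L\le i\le j\le R$.

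*Definition* 1. A table satisfies the *quadrangle inequality* (QI) if

$$X(i,j)+X(i',j')\le X(i',j)+X(i,j')\qquad\text{whenever } i\le i'\le j\le j'.$$

A *KY weight* is a table $w$ that satisfies the QI and is *monotone*, meaning that $w(i,j)\le w(i',j')$ whenever $[i,j]\subseteq[i',j']$. It is *superadditive* if $w(i,t-1)+w(t,j)\le w(i,j)$ for all $i<t\le j$.

Throughout, $w$ is a KY weight and $B$ is defined by (2). The weight (1) is a superadditive KY weight.

*Definition* 2. A matrix $M$ is *totally monotone* if, for all $i<i'$ and $t<t'$, the inequality $M(i,t')\le M(i,t)$ implies $M(i',t')\le M(i',t)$. Entries may be $\infty$, and $\infty\le\infty$.

In any submatrix of such a matrix, the column of the rightmost row minimum is a nondecreasing function of the row.

*Definition* 3. A *tree on* $(i,j)$ is empty if $i=j$. Otherwise it consists of the node $(i,j)$, a *split* $t$ with $i<t\le j$, and trees on $(i,t-1)$ and $(t,j)$. Its *cost* is the sum of $w$ over its nodes.

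Thus $B(i,j)$ is the least cost of a tree on $(i,j)$. Each of the keys $i+1,\dots,j$ is the split of exactly one node, and nodes at the same depth are disjoint intervals.

*Definition* 4. For $j-i\ge2$, the *density* of a table $X$ at $(i,j)$ is

$$\rho_X(i,j)=X(i,j)+X(i+1,j-1)-X(i+1,j)-X(i,j-1).$$

The *core* of $X$ is the set of positions with nonzero density. We call $X$ *admissible* if $X(i,i)=0$ and $X(k-1,k)=w(k-1,k)$ for all $i$ and $k$, and all densities are nonnegative. We write $X^\circ(i,j)$ for the sum of the densities $\rho_X(a,b)$ over $[a,b]\subseteq[i,j]$.

Telescoping sums of densities gives the following.

*Observation* 1. An admissible table satisfies the QI, and

$$X(i,j)=\sum_{k=i+1}^{j}w(k-1,k)+X^\circ(i,j). \tag{3}$$

Moreover, the sum of $X^\circ$ over disjoint subintervals of $(i,j)$ is at most $X^\circ(i,j)$.

**1.3. Mathematical Framework.** Let $\Phi$ be the operator that applies the recurrence once to a table:

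$$\Phi X(i,i)=0,\qquad \Phi X(i,j)=w(i,j)+\min_{i<t\le j}\bigl(X(i,t-1)+X(t,j)\bigr)\quad(i<j).$$

By induction on $j-i$, the only table with $X=\Phi X$ is $B$. We will maintain an admissible table $X$ and control its residual $X-\Phi X$. The residual is zero in the exact algorithms, and small and nonnegative in the approximate one.

The core of $B$ can be far smaller than the table. For instance, if all $p_l=1$ and all $q_l=0$, then $B(i,j)-B(i,j-1)=1+\lfloor\log_2(j-i)\rfloor$. The density is then nonzero only where $j-i$ is a power of two.

Two published algorithms are used as black boxes, both only in Section 4.1.

LEMMA 1 [AGGARWAL ET AL. 1987]. *Given constant-time access to a totally monotone $p\times q$ matrix, the SMAWK algorithm finds the rightmost minimum of every row in $O(p+q)$ time.*

LEMMA 2 [BEIN ET AL. 2009, LEMMA 6]. *Suppose that the index range grows by one at either end, to length $n=R-L$. Given constant-time access to $w$ and to the old entries of $B$, the new entries and their optimal splits can be computed in $O(n)$ time.*

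**1.4. Online Algorithms.** Initially $L=R=0$. A *right step* increases $R$ by one, and a *left step* decreases $L$ by one. The two kinds may be interleaved arbitrarily. Old values of $w$ never change, and $w$ remains a KY weight.

The algorithm may evaluate $w(i,j)$ in constant time, but only within the current range. For (1), prefix sums provide this. Arithmetic operations and comparisons have unit cost. We assume that an upper bound $N\ge2$ on the number of steps is known.

We use the following notation, always referring to the state after the current step.

- $n=R-L$ is the number of keys, and $W=w(L,R)$.
- $\delta$ is the number of core positions of $B$ in the new column or row. Always $\delta<n$.
- $\Delta$ is the size of the core of $B$, that is, the sum of $\delta$ over all steps so far.
- $\lambda=\lceil\log_2(N+1)\rceil$.

A sublinear step cannot write out $n$ entries, so the table and the optimal tree are kept implicitly and read through queries. All of our algorithms are deterministic.

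THEOREM 1. *For every KY weight, $B$ can be maintained in $O((1+\delta)\log^3N)$ worst-case time and $O((1+\delta)\log N)$ additional space per step. Any entry $B(i,j)$, and an optimal split for it, can be retrieved in $O(\log N)$ time.*

When $\delta$ is close to $n$, this bound exceeds that of Lemma 2 by a polylogarithmic factor. The next result has no such loss, and so contains the online theorem of Bein et al.

THEOREM 2. *Fix $\gamma>0$. For every KY weight, $B$ can be maintained in $O(\min\{n,(1+\delta)N^\gamma\})$ worst-case time per step. Any entry can be retrieved in $O(1)$ time, and an optimal tree on $(L,R)$ in $O(n)$ time.*

For integer weights the core can be bounded in terms of the input.

THEOREM 3. *Let the KY weight $w$ take nonnegative integer values.*

(i) *We have $\Delta\le2\lambda W$. Hence the algorithm of Theorem 1 performs the first $n$ steps in $O((n+W\log N)\log^3N)$ total time.*

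(ii) *If $w$ is also superadditive, a step that increases $W$ by $\omega$ has $\delta=O(\omega\log(W+2))$.*

If a small error is allowed, no assumption on the core or on the magnitude of the weights is needed.

THEOREM 4. *Let $w\ge0$ be a KY weight and let $0<\varepsilon\le1$. In $O(\varepsilon^{-1}\log^5N)$ worst-case time and $O(\varepsilon^{-1}\log^3N)$ additional space per step, one can maintain a number $V$ and an implicit tree $T$ on $(L,R)$ such that*

$$B(L,R)\le \operatorname{cost}(T)\le V\le(1+\varepsilon)B(L,R).$$

*The split at any node of $T$ can be retrieved in $O(\log N)$ time.*

The last theorem limits further improvement for general KY weights.

THEOREM 5. *Consider algorithms, possibly randomized, that work for all nonnegative KY weights and access $w$ only by evaluating it. Suppose that after each step they need report only $B(L,R)$, and that each report is correct with probability at least $2/3$.*

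(i) *For all integers $k\ge m\ge2$ there is an instance with integer weights, $n=m+2k$, $W=2km$, and $\Delta\le3km$, on which $\Omega(km)$ evaluations are needed in expectation.*

(ii) *Let $0<\varepsilon\le1/12$, and accept any report in $[B(L,R),(1+\varepsilon)B(L,R)]$. For infinitely many $n$ there is an instance with integer weights of magnitude $2^{O(n)}$ on which $\Omega(n\min\{n,1/\varepsilon\})$ evaluations are needed in expectation.*

Taking $k=m$ shows that $O(n)$ per step is optimal as a function of $n$ alone. These lower bounds do not apply to the special weight (1), which is described by only $O(n)$ numbers.

## 2. Building a Column from Its Core

Yao proved that $B$ satisfies the QI. Her exchange argument does not need the table to be a fixed point of $\Phi$, and we use it in that generality.

LEMMA 3. *If $X$ is admissible, then so is $\Phi X$.*

PROOF. Write $Y=\Phi X$. The conditions on $Y(i,i)$ and $Y(k-1,k)$ are immediate. By the monotonicity of $w$,

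$$\rho_Y(i,i+2)=w(i,i+2)-\max\{w(i,i+1),\,w(i+1,i+2)\}\ge0.$$

Now let $j-i\ge3$. Let $t$ and $s$ be minimizing splits for $Y(i,j)$ and $Y(i+1,j-1)$, respectively. Bound $Y(i,j-1)$ from above using the split $\min\{s,t\}$, and $Y(i+1,j)$ using the split $\max\{s,t\}$. Both splits are legal because $i+2\le s\le j-1$.

If $t\le s$, this gives

$$\rho_Y(i,j)\ge\rho_w(i,j)+\bigl[X(t,j)+X(s,j-1)-X(t,j-1)-X(s,j)\bigr].$$

If $t>s$, it gives

$$\rho_Y(i,j)\ge\rho_w(i,j)+\bigl[X(i,t-1)+X(i+1,s-1)-X(i,s-1)-X(i+1,t-1)\bigr].$$

In each case the right side is nonnegative, by the QI for $w$ and for $X$. □

The reflection $(i,j)\mapsto(-j,-i)$ preserves KY weights, admissibility, and the form of $\Phi$. It exchanges left steps with right steps, so it suffices to describe a right step.

Let $X$ be admissible on the old range, and let $j$ be the new value of $R$. For $L\le i<j$, define

$$\begin{aligned}
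d(i)&=X(i,j)-X(i,j-1)-w(j-1,j),\\
g(i)&=\Phi X(i,j)-\Phi X(i,j-1)-w(j-1,j).
\end{aligned}$$

Both always refer to the current, provisional contents of column $j$. The following procedure has two parameters $\eta,F\ge0$. The exact algorithms take $\eta=F=0$.

**Procedure EXTEND.**

1. Set $X(j,j)=0$, and set $X(i,j)=X(i,j-1)+w(j-1,j)$ for $L\le i<j$. Set $s=j-1$ and $b=0$.
2. While $g(L)>b$:
   - Find the largest $i$ with $g(i)>b$, and let $b'=(1+\eta)g(i)+F$.
   - Add $b'-b$ to each of $X(L,j),\dots,X(i,j)$.
   - Set $s=i$ and $b=b'$.

We call an iteration of the loop a *correction at row* $i$.

LEMMA 4. *Throughout the loop, $X$ is admissible and $g$ is nonincreasing. There is exactly one correction for each core position of the final table in column $j$. On termination, every $L\le i<j$ satisfies*

$$0\le d(i)-g(i)\le\eta\,d(i)+F. \tag{4}$$

PROOF. We maintain three invariants: $X$ is admissible, $d(i)=b$ for $i\le s$, and (4) holds for $i\ge s$. They hold after line 1, since the new densities are zero and $d(j-1)=g(j-1)=0$.

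Assume the invariants. By Lemma 3, $g(i)-g(i+1)=\rho_{\Phi X}(i,j)\ge0$, so $g$ is nonincreasing. Any row $h<s$ with $g(h)\le b$ already satisfies (4), because $d(h)=d(s)=b$ and

$$0\le b-g(h)\le b-g(s)\le\eta b+F.$$

If $g(L)\le b$, this covers all remaining rows.

Otherwise the loop selects a row $i$, and $i<s$ because $g(s)\le b$. All rows $h>i$ satisfy (4). Since $b'\ge g(i)>b$, the correction raises $\rho_X(i,j)$ from zero to a positive value. It changes no other density, so $X$ stays admissible.

The value $\Phi X(h,j)$ uses column $j$ only in rows $t>h$, and $\Phi X(h,j-1)$ does not use that column at all. The correction therefore leaves $g(h)$ unchanged for $h\ge i$. Thus (4) continues to hold for $h>i$. At row $i$ we now have $d(i)-g(i)=\eta g(i)+F$ and $0\le g(i)\le d(i)$, which gives (4) there too.

The invariants are restored. Since $s$ strictly decreases, the loop terminates and corrects no row twice. □

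LEMMA 5. *Suppose that every step is performed by EXTEND or its reflection, with $\eta$ fixed and $F$ nondecreasing from step to step. Then after each step, with the current $F$,*

$$0\le X(i,j)-\Phi X(i,j)\le\eta X^\circ(i,j)+(j-i)F \tag{5}$$

*for all $i\le j$. In particular, $X=B$ if $\eta=F=0$.*

PROOF. Let $e=X-\Phi X$, which is zero on the diagonal. A step changes neither $e$ nor $X^\circ$ at old positions. In a new column $j$ we have, for $i<j$,

$$e(i,j)=e(i,j-1)+d(i)-g(i),\qquad X^\circ(i,j)=X^\circ(i,j-1)+d(i).$$

Hence (5) at $(i,j)$ follows from (4) and from (5) at $(i,j-1)$. Left steps are symmetric. □

## 3. Maintaining the Totally Monotone Matrices

To implement EXTEND we need to read entries of $X$, add a constant to part of the last column, and evaluate $g$.

**Entries.** Store the last column $X(\cdot,R)$ in a complete binary tree over the index range $[-N,N]$. Each node holds an offset, and an entry is the sum of the offsets on its root-to-leaf path. Nodes are created when first needed. Reading an entry, or adding a constant to a range of entries, touches $O(\log N)$ nodes.

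Store the first row $X(L,\cdot)$ in the same way. In a right step, line 1 and each correction are single range additions to the last column. Afterwards one entry is appended to the first row.

All updates copy the nodes they touch, so that old versions remain readable [Driscoll et al. 1989]. We save the roots at the end of every step. An entry $X(i,j)$ with $i<j$ was created in the step that introduced the later of the indices $i$ and $j$. It is read from the column or row saved at that step, or from the current one if that step is in progress. This takes $O(\log N)$ time.

**Row minima.** The following is the column matrix of Bein et al. [2009], formed from $X$ instead of $B$ and with the row constants $w(i,R)$ omitted. We pad it so that its set of rows never changes.

*Definition* 5. For $-N\le i\le N$ and $L<t\le R$, let

$$M(i,t)=\begin{cases}
X(i,t-1)+X(t,R),& L\le i<t;\\
\infty,& i\ge t;\\
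M(L,t),& i<L.
\end{cases}$$

For $L\le i<R$ we have $\Phi X(i,R)=w(i,R)+\min_t M(i,t)$.

LEMMA 6. *If $X$ is admissible, then $M$ is totally monotone.*

PROOF. It suffices to consider $L\le i<i'$ and $t<t'$. If $t\le i'$, then $M(i',t)=\infty$ and there is nothing to prove. Otherwise all four entries are finite. The QI for $i\le i'\le t-1\le t'-1$ then gives $M(i,t)+M(i',t')\le M(i',t)+M(i,t')$, which yields the required implication. □

The *search tree* is another complete binary tree over $[-N,N]$. The *block* of a node $J$ is the set of columns of $M$ below it, and only nodes with nonempty blocks are stored. Let $\kappa_J(i)$ be the column of the rightmost minimum of row $i$ within that block. By Lemma 6, $\kappa_J$ is nondecreasing.

A node with two nonempty children stores its *switching row*: the least $i$ for which $\kappa_J(i)$ lies in the right child. This row exists because row $N$ is entirely infinite.

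Comparing $i$ with the switching rows along a downward path finds $\kappa_J(i)$ in $O(\log N)$ time. If the subtrees of both children of $J$ are correct, we can *repair* $J$ by a binary search for its switching row. Each probe finds the minima of the two children and compares two entries of $M$. A repair therefore takes $O(\log^2N)$ time.

Call a node *affected* by a change to $M$ if its block or its function $\kappa_J$ changes. Unaffected nodes need no repair. Although a step may change quadratically many entries of $M$, the affected nodes lie on few paths.

LEMMA 7. *Every affected node lies on the path from the root to one of the following leaves, where $L$ and $R$ denote the new endpoints:*

(a) *for line 1 of a right step, the leaf $R$;*

(b) *for a correction at row $i$ in a right step, the leaf $i+1$;*

(c) *for an entire left step, the leaf $L+1$ or a leaf $t$ with $\rho_X(L,t)>0$.*

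PROOF. In case (a), column $R$ is created and all old finite entries increase by the same constant.

In case (b), a constant is added to the columns $t\le i$. This can affect only blocks that contain both $i$ and $i+1$.

In case (c), column $L+1$ is created. In the old columns, the rows $i>L$ do not change. In every row $i\le L$, the entry in an old column $t$ increases by

$$z(t)=X(L,t-1)-X(L+1,t-1).$$

Now $z(t+1)-z(t)=\rho_X(L,t)$. So if a block contains none of the listed leaves, then $z$ is constant on it, and no comparison within a row of that block changes. □

We keep this search tree together with its reflected counterpart, which serves the left steps. Both are updated by copying nodes, and both are saved after every step.

LEMMA 8. *A step with $m$ corrections takes $O((1+m)\log^3N)$ time and $O((1+m)\log N)$ additional space. Between steps, any $X(i,j)$, and a minimizing split for $\Phi X(i,j)$, can be found in $O(\log N)$ time.*

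PROOF. A minimizing split for $\Phi X(i,j)$ is read from the search tree saved at the step that created $(i,j)$, using the reflected tree if that was a left step. The answer remains valid because later steps do not change old entries.

During a right step, the current search tree gives $\Phi X(i,j)$ and a saved tree gives $\Phi X(i,j-1)$. Thus $g(i)$ can be evaluated in $O(\log N)$ time. By Lemma 4, the row of the next correction can be found by binary search in $O(\log^2N)$ time.

After line 1, and after each correction, we repair the path given by Lemma 7(a) or (b) from the bottom up. This costs $O(\log^3N)$ time.

At the end of the step we update the reflected tree. By the reflection of Lemma 7(c), its affected nodes lie on at most $m+1$ paths, which are known from the corrections. We repair the union of these paths from the bottom up.

Each path and each range addition creates $O(\log N)$ nodes. Left steps are symmetric. □

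## 4. Exact Online Algorithms

PROOF OF THEOREM 1. Take $\eta=F=0$. By Lemma 5, $X=B$ after every step. By Lemma 4, the step makes exactly $\delta$ corrections. Now apply Lemma 8. □

**4.1. Retaining the Linear Bound.** When $\delta$ is large, we would like to abandon EXTEND and use Lemma 2. This requires constant-time access to the old entries. It also requires that the search trees can be rebuilt afterwards in linear time. We obtain both by widening the data structures.

Let $f=\lceil N^{\gamma/2}\rceil$. Constants in this subsection may depend on $\gamma$. In particular, $\log^2N=O(f)$.

Store the last column and the first row in trees of degree $f$, which have constant depth. An entry is now read in $O(1)$ time, and a range addition takes $O(f)$ time. Such a tree can be built from an explicit list in $O(n+f)$ time.

The search trees remain binary, but each leaf is now a *bucket* of $f^2$ consecutive indices. In Lemma 7, "the leaf $t$" now means the bucket containing $t$.

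LEMMA 9. *A bucket $J$ can be preprocessed in $O(f^2)$ time so that $\kappa_J(i)$ can be found in $O(f)$ time for every row $i$. The result stays valid as long as $J$ is unaffected.*

PROOF. We store a sorted list of sample rows, together with $\kappa_J$ at each of them. Call two consecutive samples *bad* if they are not adjacent rows and their $\kappa_J$-values differ by more than $f$. If no pair is bad, a query needs only a binary search in the list and a scan of at most $f+1$ columns.

Start with the rows $-N$ and $N$, scanning each in full. Then proceed in rounds. In a round, divide the row range of every bad pair into $f$ nearly equal parts, or into unit parts if the range is shorter than $f$. Compute $\kappa_J$ at the new rows by Lemma 1, using only the columns between the two known minima.

For a bad pair there are more than $f$ such columns, so the time is proportional to the difference of its two $\kappa_J$-values. These differences sum to less than $f^2$, so a round takes $O(f^2)$ time. After $\lceil\log_f(2N)\rceil=O(1)$ rounds no bad pair remains.

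The validity of the list depends only on the block and on the function $\kappa_J$, which proves the last claim. □

PROOF OF THEOREM 2. While $n\le f^2$, use Lemma 2 and store the new entries and splits in plain arrays. Such a step takes $O(n)$ time, and $n=O(N^\gamma)$.

Now let $n>f^2$. Repairing an internal node of a search tree takes $O(f\log N)$ time. Repairing a whole path, including its bucket, takes $O(f^2+f\log^2N)=O(f^2)$ time. As in Lemma 8, EXTEND therefore performs a step in $O((1+\delta)f^2)$ time.

Alternatively, we may compute the new row or column by Lemma 2 and rebuild all the current structures. Each search tree has $O(n/f^2)$ buckets and $O(n/f^2+\log N)$ internal nodes. The total time for this method is

$$O\bigl(n+(n/f^2)\,f^2+(n/f^2+\log N)\,f\log N\bigr)=O(n).$$

Use this second method at the first step with $n>f^2$. At every later step, run the first method for $n$ units of time, and switch to the second if it has not finished. Abandoning it is harmless, since saved versions are never overwritten. The step takes $O(\min\{n,(1+\delta)f^2\})$ time.

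It remains to output an optimal tree in $O(n)$ time. At each step with $n>f^2$, also store optimal splits for the new intervals of length at most $f$. Direct scanning finds them in $O(f^2)$ time, which is within the bound.

Build the tree from the root. At a node $(i,j)$ whose split is not stored, and whose length therefore exceeds $f$, test the equality

$$B(i,j)=w(i,j)+B(i,t-1)+B(t,j)$$

for splits $t$ taken alternately from the two ends. Stop at the first success. If $f$ tests from each end fail, query the saved search tree in $O(f)$ time. The cost at this node is $O(1+\min\{f,\ell\})$, where $\ell$ is the number of keys in its smaller subtree.

There are $O(n/f)$ nodes with $\ell\ge f$. At the other nodes under consideration, the smaller subtree has fewer than $f$ keys while its parent has more than $f$. These subtrees are therefore pairwise disjoint. The total cost is $O(n)$. □

**4.2. Integer Weights.** A tree whose splits are all medians has at most $\lambda$ levels. We call it *balanced*. The next estimate does not require superadditivity, and it will be used again in Section 5.

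LEMMA 10. *If $w\ge0$, a balanced tree on $(i,j)$ costs at most $\sum_{k=i+1}^{j}w(k-1,k)+2\lambda\,w(i,j)$.*

PROOF. Consider a node $(a,b)$ with split $t$. Two applications of the QI give

$$\begin{aligned}
w(a,b)-w(t-1,t)&=[w(a,b)-w(a,t)]+[w(a,t)-w(t-1,t)]\\
&\le[w(i,b)-w(i,t)]+[w(a,j)-w(t-1,j)].
\end{aligned}$$

The nodes of one level are disjoint. The functions $w(i,\cdot)$ and $w(\cdot,j)$ are monotone, with values in $[0,w(i,j)]$. Hence each bracket in the last line sums to at most $w(i,j)$ over one level. Sum over all levels, recalling that every key is a split exactly once. □

PROOF OF THEOREM 3. The table $B$ is admissible by Lemmas 4 and 5, and each of its nonzero densities is at least $1$. By (3) and Lemma 10,

$$\Delta\le B^\circ(L,R)\le2\lambda W.$$

Together with Theorem 1, this proves (i).

For (ii), consider a right step with new index $j$. Summing the densities in column $j$ gives

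$$\delta\le B(L,j)-B(L,j-1)-w(j-1,j). \tag{6}$$

The QI also gives $w(i,j)-w(i,j-1)\le\omega$ for all $L\le i<j$.

Take an optimal tree on $(L,j-1)$. Let $v_k=(i_k,j-1)$, for $0\le k\le h$, be the intervals on its rightmost path, from $i_0=L$ down to the empty subtree with $i_h=j-1$. For $k\le h-2$, a rotation at $v_k$ replaces the node $v_{k+1}$ by $(i_k,i_{k+2}-1)$ and leaves all other intervals unchanged. Optimality and superadditivity give

$$w(v_{k+1})\le w(i_k,i_{k+2}-1)\le w(v_k)-w(v_{k+2}).$$

Since $w(v_{k+2})\le w(v_{k+1})$, it follows that $w(v_{k+2})\le w(v_k)/2$. Let $r$ be the first index with $r=h$ or $w(v_r)=0$. The weights are integers, so $r=O(\log(W+2))$.

Insert a node $(i_r,j)$ with split $j$, whose left subtree is the old subtree on $v_r$. This produces a tree on $(L,j)$. Each of the $r$ ancestors of the new node gains at most $\omega$ in weight. The new node costs $w(j-1,j)$ if $r=h$, and at most $\omega$ otherwise. By (6), $\delta\le(r+1)\omega$. Left steps are symmetric. □

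## 5. Approximate Online Algorithms

With positive $\eta$ and $F$, each correction overshoots, so fewer corrections are needed. The danger is that the errors accumulate along a tree of large depth. We rule this out by showing that the residual at each node is at most a small fraction of that node's own weight, plus a negligible additive term.

Assume that $w\ge0$, and run each step with

$$\eta=\frac{\varepsilon}{8\lambda},\qquad F=\frac{\varepsilon W}{4N^2}.$$

Here $W=w(L,R)$ is evaluated on the new range. It never decreases, so Lemma 5 applies.

Write $e=X-\Phi X$. Unfolding the definition of $\Phi$ shows that every tree $T$ on an interval $v$ satisfies

$$X(v)\le\sum_{u\in T}\bigl(w(u)+e(u)\bigr), \tag{7}$$

with equality if every split of $T$ is a minimizing split for $\Phi X$.

LEMMA 11. *After each step, every interval $v$ satisfies*

$$X^\circ(v)\le4\lambda\,w(v)+2\lambda NF\qquad\text{and}\qquad 0\le e(v)\le\frac\varepsilon2\,w(v)+2NF.$$

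PROOF. Apply (7) to a balanced tree on $v$. By (5) and Observation 1, the residuals on one level sum to at most $\eta X^\circ(v)+NF$. Using (3) and Lemma 10, we obtain

$$X^\circ(v)\le2\lambda\,w(v)+\lambda\bigl(\eta X^\circ(v)+NF\bigr).$$

Since $\eta\lambda\le1/2$, the first claim follows. Substituting it into (5) gives

$$e(v)\le4\eta\lambda\,w(v)+(2\eta\lambda+1)NF,$$

which implies the second. □

PROOF OF THEOREM 4. Let $V=X(L,R)$. Let $T$ be the tree on $(L,R)$ given by the minimizing splits of Lemma 8. Equality holds in (7) for $T$, and $e\ge0$. Hence $B(L,R)\le\operatorname{cost}(T)\le V$.

Next apply (7) and Lemma 11 to an optimal tree. It has at most $N$ nodes, and its root alone costs $W$. Therefore

$$V\le\Bigl(1+\frac\varepsilon2\Bigr)B(L,R)+2N^2F=\Bigl(1+\frac\varepsilon2\Bigr)B(L,R)+\frac\varepsilon2W\le(1+\varepsilon)B(L,R).$$

It remains to bound the number $m$ of corrections in a step. The final value of $b$ is the total density of the new column or row. By Lemma 11,

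$$b\le X^\circ(L,R)\le5\lambda W.$$

If $W=0$, this forces $m=0$. Otherwise, the first correction makes $b\ge F$, and each later one multiplies $b$ by at least $1+\eta$. Thus $(1+\eta)^{m-1}\le20\lambda N^2/\varepsilon$.

For $\varepsilon\ge1/N$ this gives $m=O(\varepsilon^{-1}\log^2N)$. For smaller $\varepsilon$ the same bound holds because $m<N$. Lemma 8 now gives the stated time and space. □

## 6. Lower Bounds

We construct instances in which many root splits are tied after every second step. Lowering a single value of $w$ breaks the tie, so an algorithm has to inspect all such values.

PROOF OF THEOREM 5. For any nonnegative numbers $\mu(x,y)$, the table

$$w(i,j)=\sum_{i<x\le y\le j}\mu(x,y) \tag{8}$$

is a KY weight. Indeed, each term is a nonnegative multiple of $\mathbf 1[i<x]\,\mathbf 1[y\le j]$, which is monotone and satisfies the QI.

Choose $0<\beta_1\le\dots\le\beta_k$, and let $\alpha_a=\beta_1+\dots+\beta_a$. Set

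$$\mu(1-a,y)=\mu(y,m+a)=\beta_a\qquad(1\le a\le k,\ 1\le y\le m),$$

and let all other values of $\mu$ be zero. The input consists of $m$ right steps, followed by $k$ rounds of one left step and one right step. After round $a$, the range is $(-a,m+a)$ and has weight $2m\alpha_a$.

A root split $t\in[1,m]$ gives children of weights $(t-1)\alpha_a$ and $(m-t)\alpha_a$. If these children are split at keys $0$ and $m+1$, respectively, then all deeper nodes have weight zero. A root split outside $[1,m]$ leaves a child of weight at least $m\alpha_a$. Consequently

$$B(-a,m+a)=(3m-1)\alpha_a,$$

and every root split in $[1,m]$ is optimal.

Fix $1\le a\le k$ and $1\le y<m$. Let $w'$ agree with $w$, except that $w'(-a,y)=w(-a,y)-\beta_a$. This table also has the form (8). It is obtained by subtracting $\beta_a$ from $\mu(1-a,y)$ and $\mu(-a,y+1)$, and adding $\beta_a$ to $\mu(-a,y)$ and $\mu(1-a,y+1)$. If $a=k$, the two terms involving key $-a$ are omitted. All coefficients remain nonnegative, so $w'$ is a KY weight.

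Under $w'$, the root split $y+1$ shows that the optimum after round $a$ is smaller by at least $\beta_a$.

Suppose that no report after round $a$ is acceptable for both $w$ and $w'$. Run the algorithm on both inputs with the same random bits. With probability at least $1/3$, both reports are correct, and so they differ. The runs can differ only if the run on $w$ evaluates $w(-a,y)$. Summing over all pairs $(a,y)$, the expected number of evaluations on $w$ is at least $k(m-1)/3$.

For (i), take every $\beta_a=1$. The exact answers differ, so the supposition holds. At the end, $W=2km$ and $\Delta\le B(L,R)<3km$.

For (ii), take $k\ge2$, $\beta_a=2^{a-1}$, and $m=\min\{k,\lfloor1/(6\varepsilon)\rfloor\}$. Since $\beta_a>\alpha_a/2$, the optimum for $w'$ is less than $1-1/(6m)$ times the optimum for $w$. As $\varepsilon\le1/(6m)$, the two ranges of acceptable reports are disjoint. Finally, $m\ge2$ and $n\le3k$, so $k(m-1)=\Omega(n\min\{n,1/\varepsilon\})$. □

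## 7. Further Applications

We finish with two problems for which Bein et al. [2009] obtained $O(n)$ time per step.

**7.1. Binary Search Trees.** For the weight (1), the increment $\omega$ is the frequency of the new key plus that of the new gap. With integer frequencies, Theorems 1 and 3(ii) maintain an exactly optimal tree in

$$O\bigl((1+\omega\log(W+2))\log^3N\bigr)$$

worst-case time per step. If all frequencies are bounded by a constant, this is $O(\log^4N)$. A search in the current optimal tree takes $O(\log N)$ time per node visited.

For real frequencies, superadditivity shows that a balanced tree costs at most $\lambda W$. Given $0<\xi\le1$, apply Theorem 4 with $\varepsilon=\xi/\lambda$. The maintained tree is then within $\xi$ of optimal in its expected number of comparisons, and each step takes $O(\xi^{-1}\log^6N)$ time. Thus additive error $o(1)$, which Larmore [1987] obtained statically in $O(n^{1.6})$ time, can be guaranteed after every step in polylogarithmic time per step.

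**7.2. Rectilinear Steiner Arborescences.** Let the points $(x_i,y_i)$ have increasing $x_i$ and decreasing $y_i$. Rao et al. [1992] showed that the least length $S(i,j)$ of a rectilinear Steiner arborescence on points $i,\dots,j$ satisfies $S(i,i)=0$ and

$$S(i,j)=\min_{i<t\le j}\bigl(x_t-x_i+y_{t-1}-y_j+S(i,t-1)+S(t,j)\bigr).$$

Suppose that all coordinates are integers in $[0,U]$. Then $w(i,j)=2U-x_i-y_j$ is a nonnegative integer KY weight, with $W\le2U$. Every key is a split exactly once, so

$$S(i,j)=B(i,j)+\sum_{t=i+1}^{j}(x_t+y_{t-1}-2U),$$

and the two recurrences have the same optimal splits. By Theorem 3(i), $N$ points can be added at the two ends in $O((N+U\log N)\log^3N)$ total time, with the exact optimum available after each step. On a grid of side $U=O(N)$, this is $O(\log^4N)$ amortized time per point.
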